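\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ur}{\mathsf{u}}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}

\begin{document}
\begin{frontmatter}
\title{Breakdown and Entrywise Accuracy of the Eigenvalue Shift Technique for Irreducible M-Matrix Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An eigenvalue shift restores the quadratic convergence of the doubling algorithm for a critical M-matrix Riccati equation, provided that the shifted algorithm does not break down. We remove this proviso for every irreducible singular M-matrix. The result covers right, left and double shifts whose vectors have the natural signs and whose sizes do not exceed the optimal values. We also rule out breakdown of shifted cyclic reduction for quasi-birth-death processes with an irreducible phase process, a regular matrix polynomial and positive shift vectors.

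We then construct an implicit shift for every irreducible M-matrix $M$ of order $N$, singular or not, given a vector $v>0$ with $Mv\ge0$. It reaches entrywise relative error $\varepsilon$ after $\log_2\ell+\log_2\ln(1/\varepsilon)+O(1)$ doubling steps. Here $\ell$ is a mixing parameter that stays bounded as $M$ approaches an irreducible critical matrix. If $Mv$ is supplied with the data, the entrywise relative error in floating-point arithmetic with sufficiently small unit roundoff $\ur$ is $O(N^5\ell\,\ur\ln(1/\ur))$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many matrix iterations separate one part of a spectrum from the rest, and they slow down when the two parts nearly touch. The eigenvalue shift technique moves the offending eigenvalue while keeping the wanted invariant subspace. It rests on a result of Brauer~\cite{Brauer}.

\begin{Theorem}{\bf (Brauer).}\label{brauer}
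If $Hv=\lambda v$ and $p^\top v=1$, then the spectrum of $H+\eta vp^\top$ is that of $H$ with one copy of $\lambda$ replaced by $\lambda+\eta$.
\end{Theorem}

Chiang and Lin~\cite{CL} extended this to a Jordan block by using the first halves of its left and right chains. The application that they single out is the double zero eigenvalue associated with the Riccati equation
\begin{equation}\label{mare}
XCX-XD-AX+B=0,\qquad M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}.
\end{equation}
Here $D$ is $n\times n$, $A$ is $m\times m$, and $M$ is an irreducible M-matrix of order $N=n+m$. The minimal nonnegative solution $\Phi$ is needed in transport theory and in fluid queues. It corresponds to an invariant subspace of $H=JM$, where $J=\mathrm{diag}(I_n,-I_m)$.

The standard solvers are the doubling algorithms~\cite{GLX,WWL}. In the \emph{critical case}, where $H$ has a $2\times2$ Jordan block at zero, they converge only linearly~\cite{CCG}. Shifting is the usual remedy, but it has three shortcomings.

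First, the shifted coefficient matrix need not be an M-matrix, so the matrices to be inverted might be singular. The convergence theorem of Guo, Iannazzo and Meini~\cite{GIM} assumes that no such breakdown occurs. The same question arises for the shifted cyclic reduction of He, Meini and Rhee~\cite{HMR,Guo03,BLM}. For the transport equation, special shifts preserve the M-matrix structure~\cite{BIP,CL2}. To our knowledge the general question has remained open.

Second, the entrywise accurate implementations of doubling~\cite{NP,XL} depend on the sign structure that the shift destroys. For the square root of an M-matrix, accuracy and shifting have recently been combined under additional conditions~\cite{BIMM}.

Third, when $M$ is nonsingular but nearly critical, the eigenvalues to be moved are unknown. The subspace shift of Iannazzo and Poloni~\cite{IP} has to compute their invariant subspace first.

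We address all three for irreducible $M$. The key observation is that a shift can be undone by a change of variables, which leaves a boundary condition of low rank on a Markov chain. Theorems~\ref{main} and~\ref{qbd} use this to exclude breakdown under sign and size conditions on the shift. Theorems~\ref{implicit} and~\ref{float} give a rank-one correction of the unshifted iterates. Its speed and entrywise accuracy are bounded in terms of a mixing parameter, regardless of the distance to the critical case.

Several ingredients are known. The probabilistic reading of unshifted doubling is developed in~\cite{BNP}, and stochastic starting matrices are known to accelerate fixed-point iterations~\cite{Meini}. The closest precedent for Section~4 is the two-phase algorithm of Huang, Huang, Li and Lin~\cite{HHLL}, which recovers a slowly converging rank-one component in the exactly critical case. Our correction also covers the nonsingular and noncritical cases, with nonasymptotic entrywise bounds. The rounding analysis follows ideas of O'Cinneide~\cite{OC}.

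Section~2 relates doubling to a boundary value problem. Section~3 treats the shift of a known eigenvalue, and Section~4 that of an unknown one. Section~5 lists some remaining questions.

\section{The Boundary Value Principle for Doubling}

Inequalities and absolute values are entrywise, and $\one$ is a vector of ones. A vector $x\in\mathbb R^N$ is split into $x_1\in\mathbb R^n$ and $x_2\in\mathbb R^m$. An irreducible M-matrix has a vector $v>0$ with $Mv\ge0$. A positive diagonal similarity affects neither breakdown nor entrywise relative errors, so we assume that
\[
M\one\ge0 .
\]
Then $M$ is singular exactly when $M\one=0$. In that case let $\pi>0$ satisfy $\pi^\top M=0$ and $\pi^\top\one=1$, and put $\delta=\pi^\top J\one$. The critical case is $\delta=0$.

Choose $a,b>0$ such that
\[
I-M\Gamma'\ge0,\qquad\text{where } \Gamma=\mathrm{diag}(aI_n,bI_m),\quad \Gamma'=\mathrm{diag}(bI_n,aI_m).
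\]
The doubling algorithm generates $P_k=\left[\begin{smallmatrix}E_k&Y_k\\X_k&F_k\end{smallmatrix}\right]$ from $P_0=(I+M\Gamma)^{-1}(I-M\Gamma')$ by
\begin{equation}\label{dbl}
\begin{aligned}
E_{k+1}&=E_k(I-Y_kX_k)^{-1}E_k,& Y_{k+1}&=Y_k+E_k(I-Y_kX_k)^{-1}Y_kF_k,\\
F_{k+1}&=F_k(I-X_kY_k)^{-1}F_k,& X_{k+1}&=X_k+F_k(I-X_kY_k)^{-1}X_kE_k.
\end{aligned}
\end{equation}
Up to scalar factors in $E_k$ and $F_k$, this is the algorithm of~\cite{WWL}, and for $a=b$ it is that of~\cite{GLX}. It \emph{breaks down} if one of the inverses does not exist. We use the following standard facts~\cite{Guo01,GIM,WWL,BIM}.

\begin{Theorem}\label{known}
Let $\Psi$ be the minimal nonnegative solution of the dual equation $YBY-YA-DY+C=0$.
\begin{itemize}
\item[(a)] The unshifted algorithm does not break down, $X_k\to\Phi$ and $Y_k\to\Psi$.
\item[(b)] $D-C\Phi$, $A-\Phi C$ and $A-B\Psi$ are M-matrices, and the last two have the same eigenvalues.
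\item[(c)] Let $M$ be singular. If $\delta\ge0$, then $\Phi\one=\one$. If $\delta\le0$, then $\Psi\one=\one$ and $\pi_2^\top\Phi=\pi_1^\top$.
\end{itemize}
\end{Theorem}

For a sequence $x(0),\dots,x(L)$ write $\bar x(j)=ax(j+1)+bx(j)$, and consider
\begin{equation}\label{bvp}
x(j+1)-x(j)+H\bar x(j)=Jr(j),\qquad 0\le j<L .
\end{equation}
The \emph{sources} $r(j)$ and the \emph{inputs} $x_1(0),x_2(L)$ are prescribed, and $x_1(L),x_2(0)$ are the \emph{outputs}. Sources are zero unless stated otherwise. This is a square system in $NL$ unknowns, equivalent to
\begin{equation}\label{slab}
(I+M\Gamma)\begin{bmatrix}x_1(j+1)\\x_2(j)\end{bmatrix}
=(I-M\Gamma')\begin{bmatrix}x_1(j)\\x_2(j+1)\end{bmatrix}+r(j).
\end{equation}

\begin{Lemma}\label{principle}
Let $M$ be any real matrix of order $N$. Suppose that, for every $L$, problem~\eqref{bvp} with zero inputs has only the zero solution. Then doubling does not break down, and $P_k$ maps the inputs to the outputs for $L=2^k$.
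\end{Lemma}
\begin{proof}
For $k=0$ this is~\eqref{slab}. Assume it for $L=2^k$. A solution of length $2L$ consists of two solutions of length $L$ that share the vector $x(L)$. They fit together exactly when
\[
x_1(L)-Y_kx_2(L)=E_kx_1(0),\qquad x_2(L)-X_kx_1(L)=F_kx_2(2L).
\]
Uniqueness for length $2L$ thus makes $I-Y_kX_k$ and $I-X_kY_k$ nonsingular. Eliminating $x(L)$ gives~\eqref{dbl}.\hfill$\Box$
\end{proof}

We return to an irreducible M-matrix and define
\begin{align*}
R&=\bigl(I+a(D-C\Phi)\bigr)^{-1}\bigl(I-b(D-C\Phi)\bigr),\\
S&=\bigl(I+b(A-B\Psi)\bigr)^{-1}\bigl(I-a(A-B\Psi)\bigr).
\end{align*}

\begin{Lemma}\label{positive}
\begin{itemize}
\item[(a)] Problem~\eqref{bvp} has a unique solution, which is nonnegative if the inputs and sources are. Without sources, its maximum norm is at most that of the inputs.
\item[(b)] Let $E^{(L)},Y^{(L)},X^{(L)},F^{(L)}$ be the blocks of its input-output matrix, taken to be $I$ for $L=0$. For $L\ge1$ this matrix is positive and substochastic, and so are $R$ and $S$.
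\item[(c)] $E^{(L)}=R_0R_1\cdots R_{L-1}$ and $F^{(L)}=S_0S_1\cdots S_{L-1}$, with positive factors $R_i$ and $S_i$ that increase to $R$ and $S$. Consequently $\|E^{(L)}\|^{1/L}\to\rho(R)$ and $\|F^{(L)}\|^{1/L}\to\rho(S)$.
\end{itemize}
\end{Lemma}
\begin{proof}
By irreducibility, $(I+M\Gamma)^{-1}>0$ and $I-M\Gamma'$ has no zero column. Hence $P_0>0$. Also $\one-P_0\one=(a+b)(I+M\Gamma)^{-1}M\one\ge0$. Thus~\eqref{slab} expresses each unknown as a substochastic combination of unknowns and inputs, plus a source term. Every unknown is linked to an input through positive weights. These are the equations of an absorbing Markov chain, which gives (a) and the substochasticity of the input-output matrix.

If $x_2(L)=0$, then $x_2(j)=X^{(L-j)}x_1(j)$. Inserting this in~\eqref{slab} yields
\[
x_1(j+1)=R_{L-1-j}\,x_1(j),\quad R_i=(I-Y_0X^{(i)})^{-1}E_0,\quad X^{(i+1)}=X_0+F_0X^{(i)}R_i .
\]
So $X^{(i)}$ increases, and its limit is $\Phi$ by Theorem~\ref{known}. In particular $\Phi\one\le\one$. The columns of $\left[\begin{smallmatrix}I\\\Phi\end{smallmatrix}\right]R^j$ solve~\eqref{bvp}, whence $R=E_0+Y_0\Phi R$. Since $Y_0\one<\one$, we get $R=(I-Y_0\Phi)^{-1}E_0=\lim R_i$ and $R\one\le\one$. For each $t<1$ we have $tR\le R_i\le R$ for large $i$, which gives the growth rate of $E^{(L)}$. The argument for $F^{(L)}$, $Y^{(L)}$ and $S$ is symmetric.\hfill$\Box$
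\end{proof}

\section{Shifting a Known Eigenvalue}

Let $M$ be singular. Then $\one$ and $w=J\pi$ are right and left null vectors of $H$. In the critical case they are the first halves of the two Jordan chains, and both may be used for shifting.

\begin{Theorem}\label{main}
Let $M$ be an irreducible singular M-matrix. Let $p,q\ge0$ satisfy $p^\top\one=\pi^\top q=1$. Let
\[
0\le\eta\le1/b,\qquad 0\le\xi\le1/a,\qquad \eta+\xi>0,
\]
with $\eta=0$ if $\delta<0$ and $\xi=0$ if $\delta>0$. Put
\[
\widehat H=H+\eta\,\one p^\top-\xi\,Jq\,w^\top,\qquad
\nu=\frac{1-b\eta}{1+a\eta},\qquad \omega=\frac{1-a\xi}{1+b\xi}.
\]
Then doubling applied to $J\widehat H$, with the same $a$ and $b$, has the following properties.
\begin{itemize}
\item[(a)] It does not break down.
\item[(b)] Its iterates satisfy $\limsup_k\|\Phi-\widehat X_k\|^{1/2^k}\le\widehat\rho_R\,\widehat\rho_S<1$. Here $\widehat\rho_R$ is the spectral radius of $R$ after its eigenvalue $1$ is replaced by $\nu$ if $\eta>0$, and $\widehat\rho_S$ is that of $S$ after its eigenvalue $1$ is replaced by $\omega$ if $\xi>0$.
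\end{itemize}
\end{Theorem}

The endpoints $\eta=1/b$ and $\xi=1/a$ give $\nu=0$ and $\omega=0$, so the optimal shifts are included.

\begin{proof}
Let $y$ solve~\eqref{bvp} with $\widehat H$ in place of $H$, and let $\beta$ be the maximum norm of its inputs. Note that $\nu,\omega\in[0,1]$. We use the convention $0^0=1$.

\emph{Step 1: undoing the shift.} Define
\[
\sigma(0)=0,\quad \sigma(j+1)=\sigma(j)+\eta p^\top\bar y(j),\quad x(j)=y(j)+\sigma(j)\one,\quad \mu(j)=w^\top y(j).
\]
Since $H\one=0$, the sequence $x$ solves the \emph{unshifted} problem~\eqref{bvp} with sources $r(j)=\xi\bar\mu(j)q$ and inputs $y_1(0)$ and $y_2(L)+\sigma(L)\one$.

If $\xi>0$, then $\eta\delta=0$, so $w^\top\widehat H=-\xi w^\top$. Hence $\mu(j+1)-\mu(j)=\xi\bar\mu(j)$, that is, $\mu(j)=\omega^{L-j}\mu(L)$. Therefore
\[
r(j)=\mu(L)(1-\omega)\omega^{L-1-j}q ,
\]
and this also holds for $\xi=0$, when $\omega=1$.

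Substituting $y=x-\sigma\one$ in the definition of $\sigma$ gives
\begin{equation}\label{sig}
\sigma(j+1)=\nu\sigma(j)+\frac{1-\nu}{a+b}\,p^\top\bar x(j).
\end{equation}
Thus $\sigma(L)=\Lambda(x)$, where
\[
\Lambda(x)=\frac{1-\nu}{a+b}\sum_{j=0}^{L-1}\nu^{L-1-j}p^\top\bar x(j).
\]
The functional $\Lambda$ is nonnegative, and $\Lambda(\one)=1-\nu^L$.

\emph{Step 2: two scalar equations.} Consider three solutions of the unshifted problem:
\begin{itemize}
\item $x^0$ has the inputs of $y$ and no sources;
\item $h$ has inputs $h_1(0)=0$, $h_2(L)=\one$ and no sources;
\item $g$ has zero inputs and sources $(1-\omega)\omega^{L-1-j}q$.
\end{itemize}
By Lemma~\ref{positive}, $|x^0|\le\beta\one$, $0\le h\le\one$, $g\ge0$, and
\begin{equation}\label{split}
x=x^0+\sigma(L)h+\mu(L)g .
\end{equation}
We have $\sigma(L)=\Lambda(x)$ and, if $\xi>0$, also $\omega^L\mu(L)=w^\top x(0)$. By~\eqref{split} these identities read
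\begin{equation}\label{two}
c_{11}\sigma(L)-c_{12}\mu(L)=\Lambda(x^0),\qquad
c_{21}\sigma(L)+c_{22}\mu(L)=w^\top x^0(0),
\end{equation}
with the nonnegative coefficients
\[
c_{11}=\nu^L+\Lambda(\one-h),\quad c_{12}=\Lambda(g),\quad
c_{21}=\pi_2^\top F^{(L)}\one,\quad c_{22}=\omega^L+\pi_2^\top g_2(0).
\]
Both right-hand sides have modulus at most $\beta$, and $c_{11},c_{21}\le1$. If $\xi=0$, then $g=0$ and $c_{12}=0$, and only the first equation is used.

\emph{Step 3: lower bounds.} Below, $c$ denotes positive constants independent of $L$. If $\eta=0$, then $c_{11}=1$. If $\eta>0$, put $z=\one-h$, a nonnegative solution with $z_1(0)=\one$. Then $z_1(L-1)\ge E^{(L-1)}\one$. Since $P_0>0$, all entries of $z_1(L)$ and $z_2(L-1)$ are at least $c\|E^{(L-1)}\|$. The last term of $\Lambda(z)$ therefore gives
\[
c_{11}\ge c\|E^{(L-1)}\|>0 .
\]
If $\xi>0$, then $(I+M\Gamma)^{-1}q>0$ gives $g_2(L-1)\ge c\one$. Since $g_2(0)\ge F^{(L-1)}g_2(L-1)$,
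\[
c_{22}\ge c\|F^{(L-1)}\|>0,\qquad c_{21}\ge c\|F^{(L)}\|>0 .
\]
So for $\xi>0$ the determinant $c_{11}c_{22}+c_{12}c_{21}$ of~\eqref{two} is positive, and Cramer's rule yields
\begin{equation}\label{cramer}
|\sigma(L)|\le\frac{\beta}{c_{11}}+\frac{\beta}{c_{21}},\qquad
|\mu(L)|\le\frac{2\beta}{c_{11}c_{22}} .
\end{equation}
For $\xi=0$ we have simply $|\sigma(L)|\le\beta/c_{11}$.

If $\beta=0$, then $x=0$ by~\eqref{split}. Hence $\sigma=0$ by~\eqref{sig}, and $y=0$. Lemma~\ref{principle} proves (a).

\emph{Step 4: convergence.} Multiplying the equations for $g$ by $w^\top$ and summing over $j$ gives
\[
\pi_1^\top g_1(L)+\pi_2^\top g_2(0)=1-\omega^L ,
\]
so $g_1(L)$ is bounded in $L$. By Theorem~\ref{known}(c), $R\one=\one$ if $\eta>0$, and $S\one=\one$ if $\xi>0$. Hence, by Lemma~\ref{positive}(c), the bounds on $\sigma(L)$ and $\mu(L)$ in Step~3 grow subexponentially in $L$. The same then holds for $y_1(L)=x_1(L)-\sigma(L)\one$. In other words,
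\begin{equation}\label{growth}
\limsup_k\|\widehat Y_k\|^{1/2^k}\le1 .
\end{equation}

Theorem~\ref{known}(c) also gives
\[
\widehat H\begin{bmatrix}I\\\Phi\end{bmatrix}=\begin{bmatrix}I\\\Phi\end{bmatrix}U,\qquad
\begin{bmatrix}-\Phi&I\end{bmatrix}\widehat H=-V\begin{bmatrix}-\Phi&I\end{bmatrix},
\]
where
\[
U=D-C\Phi+\eta\one(p_1^\top+p_2^\top\Phi),\qquad V=A-\Phi C+\xi(\Phi q_1+q_2)\pi_2^\top .
\]
By Theorems~\ref{brauer} and~\ref{known}(b), the matrices $\widehat R=(I+aU)^{-1}(I-bU)$ and $\widehat S=(I+bV)^{-1}(I-aV)$ exist and have spectral radii $\widehat\rho_R$ and $\widehat\rho_S$. As $R$ and $S$ are positive and substochastic, Perron's theorem shows that both radii are at most $1$, and that a shifted one is less than $1$.

Let $L=2^k$. The solution $\left[\begin{smallmatrix}I\\\Phi\end{smallmatrix}\right]\widehat R^j$ gives $\Phi=\widehat X_k+\widehat F_k\Phi\widehat R^L$. Every solution $y$ satisfies
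\[
y_2(0)-\Phi y_1(0)=\widehat S^L\bigl(y_2(L)-\Phi y_1(L)\bigr),
\]
so $\widehat F_k=\widehat S^L(I-\Phi\widehat Y_k)$. Therefore
\[
\Phi-\widehat X_k=\widehat S^L(I-\Phi\widehat Y_k)\Phi\widehat R^L ,
\]
and (b) follows from~\eqref{growth}.\hfill$\Box$
\end{proof}

The traditional formulas for the initial matrices also invert the two diagonal blocks of $I+J\widehat H\Gamma$, and these are nonsingular too. The second block is $(I+bA-b\eta\one p_2^\top)+b\xi q_2\pi_2^\top$. Irreducibility gives $(I+bA)^{-1}\one<\one$, so the matrix in parentheses is a nonsingular M-matrix. Adding a nonnegative rank-one matrix cannot decrease its determinant. The first block is treated in the same way, using $\pi_1^\top(I+aD)^{-1}<\pi_1^\top$.

For a right shift the proof also identifies the iterates.

\begin{Corollary}\label{rankone}
If $\xi=0$ in Theorem~\ref{main}, then $\widehat X_k=X_k+(F_k\one)z_k^\top$, where $z_k\ge0$ and $z_k^\top\one\le1$. Equality holds when $\eta=1/b$.
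\end{Corollary}
\begin{proof}
For $L=2^k$ and $y_2(L)=0$, equations~\eqref{split} and~\eqref{two} give $y_2(0)=X_ky_1(0)+F_k\one\,\Lambda(x^0)/c_{11}$. The last factor is a nonnegative linear functional of $y_1(0)$. Its value at $\one$ is $\Lambda(\one-h)/(\nu^L+\Lambda(\one-h))$.\hfill$\Box$
\end{proof}

The conditions on $\eta$ and $p$ cannot be relaxed, as the next example shows.

\begin{example}
Let $n=m=1$, $a=b=1$, $\xi=0$ and $M=t\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with $0<t\le1$. Then
\[
\det(I+J\widehat H)=1+2t+\eta(p_1-p_2).
\]
This vanishes for $p=(0,1)^\top$ and $\eta=1+2t$. It also vanishes for $p=(-t,1+t)^\top$ and $\eta=1$. So an arbitrarily small violation of either condition can cause a breakdown.
\end{example}

The same idea applies to a quasi-birth-death process, whose equation is $G=K_{-1}+K_0G+K_1G^2$. Let $T_L$ be the $L\times L$ block tridiagonal matrix with $-K_{-1}$ below, $I-K_0$ on and $-K_1$ above the diagonal. Cyclic reduction is block elimination. The matrices it inverts are Schur complements in $T_L$, with $L=2^k-1$ for the iteration and $L=2^k$ for recovering $G$. Hence it cannot break down if all $T_L$ are nonsingular.

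\begin{Theorem}\label{qbd}
Let $K_{-1},K_0,K_1\ge0$ have an irreducible stochastic sum with stationary vector $\pi$, and assume that $\det(I-z^{-1}K_{-1}-K_0-zK_1)\not\equiv0$. Put $\delta=\pi^\top(K_{-1}-K_1)\one$, and let $p,q>0$ satisfy $p^\top\one=\pi^\top q=1$. Take $Q\in\{0,\one p^\top\}$ and $W\in\{0,q\pi^\top\}$, with $Q=0$ if $\delta<0$ and $W=0$ if $\delta>0$. Then cyclic reduction does not break down for the shifted coefficients
\[
\widehat K_{-1}=K_{-1}(I-Q),\quad \widehat K_0=K_0+K_1Q+WK_{-1}(I-Q),\quad \widehat K_1=(I-W)K_1 .
\]
\end{Theorem}
\begin{proof}
Regard a positive entry $(K_r)_{ij}$ as an edge from $i$ to $j$ with displacement $r$. Some cycle has nonzero displacement, since otherwise the determinant in the hypothesis would be constant and equal to its value $0$ at $z=1$. The walk can therefore leave the levels $1,\dots,L$ from every state. So $T_L$ has a nonnegative inverse, whose blocks we denote by $\Omega_{ij}$.

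The flow $\pi_i(K_r)_{ij}$ is a circulation that is positive on every edge. Hence $-\delta$ is a combination, with positive weights, of the displacements of all simple cycles. Thus a descending cycle exists if $\delta\ge0$, and an ascending one if $\delta\le0$. Define the nonnegative vectors
\[
d=\Omega_{L1}K_{-1}\one,\qquad f^\top=\pi^\top K_1\Omega_{1L}.
\]
If $\delta\ge0$, take a walk from level $L$ until it first reaches level $0$. Its part after the last visit to level $L$ shows that $d\ne0$. Likewise $f\ne0$ if $\delta\le0$. Applying $T_L$ to the block vectors with constant entries $\one$ and $\pi^\top$ gives
\begin{equation}\label{sums}
\Omega_{LL}K_1\one=\one-d,\qquad \pi^\top K_{-1}\Omega_{LL}=\pi^\top-f^\top .
\end{equation}

Since $W(K_1-K_{-1})Q=0$, we have
\[
\widehat K_{-1}Q=W\widehat K_1=0,\quad (I-\widehat K_0)Q=K_{-1}Q,\quad W(I-\widehat K_0)=WK_1 .
\]
Multiply the shifted matrix $\widehat T_L$ on the left by the unit upper block bidiagonal matrix with superdiagonal $-W$. Multiply it on the right by the unit lower block bidiagonal matrix with subdiagonal $-Q$. By the identities above, the product is $T_L$ with its last diagonal block replaced by $I-\widehat K_0$. Therefore
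\[
\det\widehat T_L/\det T_L=\det\bigl(I-\Omega_{LL}(\widehat K_0-K_0)\bigr).
\]
The update has rank at most two. By~\eqref{sums}, the ratio equals $p^\top d$ for the right shift, $f^\top q$ for the left shift, and
\[
(p^\top d)(f^\top q)+(p^\top\Omega_{LL}q)(\pi^\top K_{-1}d)
\]
for the double shift. It is positive in each case.\hfill$\Box$
\end{proof}

\section{Shifting an Unknown Eigenvalue}

Corollary~\ref{rankone} says that a right shift adds a nonnegative rank-one matrix to $X_k$. We now construct such a correction directly from $P_k$, for every irreducible M-matrix. Neither the small eigenvalues of $H$ nor the sign of $\delta$ will be needed.

For a positive matrix $Z$ put
\[
\Delta(Z)=\max_{i,j,k,l}\ln\frac{z_{ij}z_{kl}}{z_{il}z_{kj}},\qquad \tau(Z)=\tanh\frac{\Delta(Z)}4<1 .
\]
By Birkhoff's theorem~\cite[Ch.~3]{Seneta}, $\tau(ZWZ')\le\tau(Z)\tau(Z')$ whenever $Z,Z'>0$ and $W\ge0$ has a positive diagonal. We write $Z\sim_\theta Z'$ if $\exp(-\theta)Z\le Z'\le\exp(\theta)Z$. Any two rows of $Z>0$, scaled to have sum $1$, are related by $\sim_{\Delta(Z)}$.

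For $x,y>0$ and $s\ge0$, the smaller root $c$ of $yc^2-(x+y+s)c+x=0$ is
\begin{equation}\label{psi}
\psi(x,y,s)=\frac{2x}{x+y+s+\sqrt{(x-y)^2+s(2x+2y+s)}} .
\end{equation}
The two roots may coincide, yet $\psi$ is always well conditioned in these variables.

\begin{Lemma}\label{scalar}
If $x\sim_\theta x'$, $y\sim_\theta y'$ and $s\sim_{2\theta}s'$, then $\psi(x,y,s)\sim_{3\theta}\psi(x',y',s')$.
\end{Lemma}
\begin{proof}
By continuity we may take $s>0$. The quadratic is then negative at $1$, so its roots satisfy $c<1<x/(yc)$. Implicit differentiation gives
\[
\frac{\partial\ln c}{\partial\ln x}=\frac{x(1-c)}{x-yc^2}\in(0,1),
\]
and shows that the logarithmic derivatives in $y$ and $s$ are negative. The three add up to zero, because $\psi$ is homogeneous of degree zero. So the last two have total modulus less than $1$. Integrate along a segment in logarithmic coordinates.\hfill$\Box$
\end{proof}

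Let $P=\left[\begin{smallmatrix}E&Y\\X&F\end{smallmatrix}\right]$ be positive, with $s=\one-P\one\ge0$. Define three nonnegative vectors, whose sum is $\one$, by
\begin{equation}\label{gvec}
\begin{bmatrix}g^\dn&g^\up&g^\dagger\end{bmatrix}=
\begin{bmatrix}I&-Y\\-X&I\end{bmatrix}^{-1}
\begin{bmatrix}E\one&0&s_1\\0&F\one&s_2\end{bmatrix}.
\end{equation}
For a walk started between two copies of $P$, they are the probabilities of crossing the lower copy, crossing the upper copy, or being lost first. Let $e^\top$ and $f^\top$ be the first rows of $E$ and $F$, scaled to have sum $1$. For $\ast\in\{\dn,\up,\dagger\}$ put $\alpha_\ast=f^\top g_2^\ast$ and $\beta_\ast=e^\top g_1^\ast$. The corrected matrix is
\begin{equation}\label{corr}
\mathcal T(P)=X+\psi(\alpha_\dn,\beta_\up,\zeta)\,(F\one)e^\top,\qquad
\zeta=\alpha_\up\beta_\dagger+\alpha_\dagger(\beta_\dn+\beta_\dagger).
\end{equation}

\begin{Lemma}\label{closure}
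Let $Z_0=0$ and $Z_{i+1}=X+FZ_i(I-YZ_i)^{-1}E$. Then $Z_i$ increases to a limit $Z$, and
\[
\mathcal T(P)-X\ \sim_{4\theta}\ Z-X,\qquad \theta=\max\{\Delta(E),\Delta(F)\}.
\]
\end{Lemma}
\begin{proof}
By induction, the $Z_i$ increase and satisfy $Z_i\one\le\one$ and $(I-YZ_i)^{-1}E\one\le\one$. So $Z$ exists, and $Z-X=FWE$ with $W=Z(I-YZ)^{-1}\ge0$.

Assume first that $s>0$. Put $z_1=(I-YZ)^{-1}E\one$ and $z_2=Zz_1=WE\one$, so that $0\le z\le\one$. Let $c_-$ and $c_+$ be the smallest and largest of the ratios $(Fz_2)_i/(F\one)_i$. Let $d_-$ and $d_+$ be those of $(Ez_1)_i/(E\one)_i$. Then
\[
z_1-Yz_2=E\one,\qquad c_-d_-F\one\le z_2-Xz_1=FWEz_1\le c_+d_+F\one .
\]
By~\eqref{gvec},
\[
g^\dn+c_-d_-g^\up\le z\le g^\dn+c_+d_+g^\up .
\]

Apply to the upper bound the scaled rows of $F$ and $E$ that attain $c_+$ and $d_+$. Let primes denote the quantities in~\eqref{corr} formed with these rows in place of $f^\top$ and $e^\top$. We obtain
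\[
c_+\le\alpha'_\dn+\alpha'_\up c_+d_+,\qquad d_+\le\beta'_\dn+\beta'_\up c_+d_+ .
\]
Since $\beta'_\up<1$ and $c_+\le1$, we can eliminate $d_+$. Both triples have sum $1$, so $1+\alpha'_\dn\beta'_\up-\alpha'_\up\beta'_\dn=\alpha'_\dn+\beta'_\up+\zeta'$. The result is
\[
\beta'_\up c_+^2-(\alpha'_\dn+\beta'_\up+\zeta')c_++\alpha'_\dn\ge0 .
\]
This quadratic equals $-\zeta'<0$ at $1$, and $c_+\le1$. Hence $c_+\le\psi(\alpha'_\dn,\beta'_\up,\zeta')$.

For $c_-$, use the rows that attain $c_-$ and $d_-$. The inequalities are reversed, so $c_-$ is at least the smaller root of the corresponding quadratic. Changing the rows changes each $\alpha_\ast$ and $\beta_\ast$ within $\sim_\theta$, and $\zeta$ within $\sim_{2\theta}$. Lemma~\ref{scalar} now gives
\[
Fz_2\sim_{3\theta}\psi(\alpha_\dn,\beta_\up,\zeta)F\one .
\]
Finally $E\sim_\theta(E\one)e^\top$, so $Z-X=FWE\sim_\theta(Fz_2)e^\top$. This proves the claim for $s>0$.

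In general, apply the claim to $tP$ and let $t\uparrow1$. The number $\theta$ is unchanged and $\mathcal T$ is continuous. Each $Z_i$ is continuous and increasing in $t$. Exchanging the suprema over $i$ and $t$ shows that the limits for $tP$ tend to $Z$.\hfill$\Box$
\end{proof}

We apply this to the unshifted iterates. Write $\rho_2$ for the second largest modulus of an eigenvalue, with $\rho_2=0$ for a scalar.

\begin{Theorem}\label{implicit}
Let $M$ be an irreducible M-matrix, singular or not, with $M\one\ge0$. Put
\[
\Phi_k=\mathcal T(P_k),\qquad \tau_k=\max\{\tau(E_k),\tau(F_k)\},\qquad \ell=\frac1{1-\tau_0}.
\]
\begin{itemize}
\item[(a)] For all $k\ge0$ we have $\tau_{k+1}\le\tau_k^2$ and
\[
|\Phi_k-\Phi|\le\left[\Bigl(\frac{1+\tau_k}{1-\tau_k}\Bigr)^8-1\right](\Phi-X_k).
\]
\item[(b)] If $0<\varepsilon\le1/10$ and $k\ge\log_2\ell+\log_2\ln(18/\varepsilon)$, then $|\Phi_k-\Phi|\le\varepsilon\Phi$.
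\item[(c)] $\ell\le1/\min_{i,j}(P_0)_{ij}$. If $a=b$ and the off-diagonal entries with $a|m_{ij}|\ge\kappa>0$ form a strongly connected graph on all $N$ indices, then $\ell\le(2/\kappa)^N$.
\item[(d)] $\limsup_k\|\Phi_k-\Phi\|^{1/2^k}\le\max\{\rho_2(R)\rho(S),\ \rho(R)\rho_2(S)\}<1$.
\end{itemize}
\end{Theorem}
\begin{proof}
For $P=P_k$, joining intervals of length $2^k$ shows that the sequence in Lemma~\ref{closure} is $Z_i=X^{(i2^k)}$. So $Z=\Phi$. Moreover $\exp(4\theta)=((1+\tau_k)/(1-\tau_k))^8$. The inequality $\tau_{k+1}\le\tau_k^2$ follows from~\eqref{dbl} and Birkhoff's theorem. This proves (a).

In (b) we have $\tau_k\le\exp(-2^k/\ell)\le\varepsilon/18$, and the bracket in (a) is at most $18\tau_k$ when $\tau_k\le1/100$.

For (c), let $t$ be the smallest entry of $P_0$. No entry exceeds $1$, so $\tau_0\le(1-t)/(1+t)\le1-t$. Now let $a=b$, and let $\Theta\ge0$ be the off-diagonal part of $-aM$. The diagonal of $I+aM$ is at most $2$, and $I-aM\ge\Theta$. The Neumann series gives $P_0\ge\sum_{i\ge1}(\Theta/2)^i$. Since $\kappa\le1$, it follows that $t\ge(\kappa/2)^N$.

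For (d), group the factors in Lemma~\ref{positive}(c) into blocks of length $j$. Since $\tau$ is continuous and submultiplicative,
\[
\limsup_L\tau(E^{(L)})^{1/L}\le\tau(R^j)^{1/j}.
\]
For every $r>\rho_2(R)/\rho(R)$, the matrix $(R/\rho(R))^j$ is within $O(r^j)$ of a fixed positive matrix of rank one. Hence $\tau(R^j)=O(r^j)$, and the upper limit above is at most $\rho_2(R)/\rho(R)$. The same holds for $F^{(L)}$ and $S$. Combine this with (a) and with $\Phi-X_k=F_k\Phi R^{2^k}\le S^{2^k}\Phi R^{2^k}$.\hfill$\Box$
\end{proof}

Since $\tau_k$ is computable and $0\le\Phi-X_k\le\Phi$, part (a) is a rigorous stopping test. Part (c) shows that $\ell$ stays bounded as $M$ approaches an irreducible critical matrix with $a$ and $b$ fixed. In that limit the unshifted rate $\rho(R)\rho(S)$ tends to $1$. The two numbers in (d) are the rates obtained by moving the Perron root of $R$, or that of $S$, to zero. In this sense~\eqref{corr} performs a shift without computing the eigenvalue.

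It remains to consider rounding. We assume that each arithmetic operation and square root has relative error at most $\ur$, with no underflow or overflow. As in~\cite{NP,XL}, the matrix $M$ is specified by its off-diagonal entries and the vector $M\one\ge0$.

\begin{Theorem}\label{float}
In the setting of Theorem~\ref{implicit}, let the diagonal entries of $M\Gamma'$ be at most $1/2$. Then $\Phi_k$ can be computed in $O((k+1)N^3)$ operations with entrywise relative error $O(2^kN^5\ur)$, provided that $2^kN^5\ur$ is below an absolute constant.

In particular, take the least $k$ allowed by Theorem~\ref{implicit}(b) with $\varepsilon=\ur$. Under the same proviso, the computed matrix $\widetilde\Phi$ satisfies
\[
|\widetilde\Phi-\Phi|\le O\bigl(N^5\ell\,\ur\ln(1/\ur)\bigr)\,\Phi .
\]
All implied constants are absolute.
\end{Theorem}
\begin{proof}
Consider a weighted directed graph with $r$ nonabsorbing vertices, each of which can reach an absorbing vertex. A walk chooses outgoing edges in proportion to their weights. By the spanning forest formula~\cite[Ch.~6]{FW}, each absorption probability is a quotient of two homogeneous polynomials of degree $r$ in the weights, with nonnegative coefficients. Hence
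\begin{equation}\label{forest}
\text{changing the weights within }\sim_\theta\text{ changes the probabilities within }\sim_{2r\theta}.
\end{equation}

We compute such probabilities by state reduction~\cite{GTH}. Process each nonabsorbing vertex $l$ in turn. For every nonabsorbing $i\ne l$ and every $j\ne i,l$, add $w_{il}w_{lj}/\sum_{j'\ne l}w_{lj'}$ to the weight $w_{ij}$, and then set $w_{il}=0$. At the end, scale each row to have sum $1$. An exact stage preserves all absorption probabilities. On a graph with $O(N)$ vertices, rounding in one stage changes the new weights within $\sim_{O(N\ur)}$. By~\eqref{forest}, the final result is correct within $\sim_{O(N^3\ur)}$. The cost is $O(N^3)$.

Let $\Pi_k=[\,P_k\ \ \one-P_k\one\,]$. All of its columns will be computed as absorption probabilities. For $\Pi_0$, take $N$ nonabsorbing and $N+1$ absorbing vertices. From vertex $i$ draw edges of weight
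\begin{itemize}
\item $|m_{ij}|\Gamma_{jj}$ to the nonabsorbing vertex $j\ne i$,
\item $(I-M\Gamma')_{ij}$ to the $j$th absorbing vertex, for $j\le N$,
\item $(a+b)(M\one)_i$ to the last absorbing vertex.
\end{itemize}
These weights add up to $(I+M\Gamma)_{ii}$, so the absorption matrix is $\Pi_0$. Each weight is computed with relative error $O(N\ur)$. Indeed, $m_{ii}$ is a sum of nonnegative data, and $(I-M\Gamma')_{ii}\ge1/2$.

Now join $L$ copies of an array $\Pi$ in series, as in~\eqref{slab}, with the last column leading to one common absorbing vertex. This graph has $NL$ nonabsorbing vertices. Let $\mathcal D_L(\Pi)$ be the matrix of absorption probabilities from its outputs. Then $\Pi_{k+1}=\mathcal D_2(\Pi_k)$ and $\mathcal D_{2L}=\mathcal D_L\circ\mathcal D_2$. The computed arrays satisfy
\[
\widetilde\Pi_0\sim_{O(N^3\ur)}\Pi_0,\qquad \widetilde\Pi_j\sim_{O(N^3\ur)}\mathcal D_2(\widetilde\Pi_{j-1}).
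\]
Apply $\mathcal D_{2^{k-j}}$ to the $j$th relation. By~\eqref{forest}, its two sides then agree within $\sim_{O(2^{k-j}N^4\ur)}$. Telescoping over $j=0,\dots,k$ gives $\widetilde\Pi_k\sim_{O(2^kN^4\ur)}\Pi_k$.

The vectors in~\eqref{gvec} are absorption probabilities for a graph with $N$ nonabsorbing vertices. They are therefore obtained within $\sim_{O(2^kN^5\ur)}$, and so are the arguments of $\psi$. Lemma~\ref{scalar} bounds the effect of these errors on $\psi$. Formula~\eqref{psi} is evaluated at the stored arguments with relative error $O(\ur)$, because its only subtraction acts directly on two of them. The rest of~\eqref{corr} adds and multiplies nonnegative numbers.

The last assertion follows from $2^k\le2\ell\ln(18/\ur)$.\hfill$\Box$
\end{proof}

\section{Conclusions and Open Problems}

For irreducible singular M-matrices, the assumption of no breakdown can be dropped from the theory of shifted doubling, for all shifts with the signs and sizes in Theorem~\ref{main}. This includes the optimal shifts and the two-sided shift of the defective eigenvalue. Theorem~\ref{qbd} does the same for cyclic reduction. The correction~\eqref{corr} extends the benefit of shifting to all irreducible M-matrices with a known vector $v>0$ such that $Mv\ge0$, and it keeps entrywise accuracy.

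Several questions remain. Our rounding analysis concerns the implicit shift, and we have not proved that the explicitly shifted recurrences are stable. The parameter $\ell$ can be large when $M$ is nearly reducible, since several eigenvalues of $H$ may then lie near zero. It would be useful to have a nonnegative correction of higher rank that removes all of them. We also do not know whether the factor $\ln(1/\ur)$ in Theorem~\ref{float} is needed, and the power of $N$ there has not been optimized.

\end{document}
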